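# Monotonicity and growth exponents of the expected density of internal equilibria in Gaussian random evolutionary games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the expected density $f_{n,d}$ of internal equilibria in a symmetric $d$-player $n$-strategy evolutionary game with independent standard normal payoffs. Duong and Han proved that $f_{2,d}/(d-1)$ decreases with $d$. They conjectured that $f_{n,d}$ increases with $d$ and decreases in each frequency ratio. We prove both statements for all $n,d\ge2$, and we examine how far they can be strengthened. For two strategies, $f_{2,d}/(d-1)^\alpha$ is nondecreasing in $d$ at every point if and only if $\alpha\le\frac12\log_2\frac43$. For $n$ strategies, the largest such exponent is at least $(n-1)/64$ and is less than $(n-1)/2$. In the other direction, $f_{n,d}/(d-1)^\alpha$ is nonincreasing in $d$ at every point if and only if $\alpha\ge n-1$. The main step is a matrix inequality for the covariance of the squared multinomial distribution.

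## 1 Introduction

### 1.1 Motivation

An internal equilibrium of the replicator dynamics is a population state in which all strategies are present and equally fit. When the payoffs are random, these states form a random set. Its expected density $f_{n,d}(\mathbf t)$ describes where coexistence is likely to occur. Here $d$ is the number of players, $n$ is the number of strategies, and $t_i=x_i/x_n$, $i<n$, are the ratios of the strategy frequencies. The integral of the density is the expected number $E(n,d)$ of internal equilibria. This paper concerns the following question.

**Does one more player raise the density of equilibria at every population state, and by how much?**

Duong and Han [3, 4] obtained a formula for $f_{n,d}$ from the theory of Edelman and Kostlan [7]. For $n=2$ they showed that the density decreases in $t$ and that $f_{2,d}/(d-1)$ decreases in $d$ [4, Proposition 1 and Theorem 5]. They conjectured that $f_{2,d}$ itself increases in $d$ [4, Conjecture 1], and reduced this to an inequality between Legendre polynomials. For general $n$, they conjectured from numerical evidence that $f_{n,d}$ increases in $d$ and decreases in every $t_i$ [4, Section 4.2].

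Later work has mainly concerned the size of $E(2,d)$. Can, Duong and Pham [2] proved that $E(2,d)=(1+o(1))\sqrt{d/2}$. The bound $E(2,d)\ge\frac12\sqrt{d-1}$ appears in [5], which also treats asymmetric games. Duong, Tran and Han [6] proved monotonicity in a correlation parameter, and observed monotonicity in $d$ numerically. These results do not compare consecutive group sizes. To our knowledge, it has not been proved that $f_{n,d}$ increases with $d$ even when $n=2$.

### 1.2 Main results

Throughout, the game is symmetric, its payoffs are independent standard normal variables, and $n,d\ge2$. Consider the sequences
$$d\longmapsto \frac{f_{n,d}(\mathbf t)}{(d-1)^\alpha},\qquad \mathbf t\in(0,\infty)^{n-1}.$$
Let $\underline\alpha_n$ be the largest $\alpha$ for which all of them are nondecreasing. Let $\overline\alpha_n$ be the smallest $\alpha$ for which all of them are nonincreasing. In this notation, [4] proves $\overline\alpha_2\le1$ and conjectures $\underline\alpha_n\ge0$.

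1. In Theorem 1 we prove that $f_{2,d+1}\ge\sqrt{2d/(2d-1)}\,f_{2,d}$, and deduce that $\underline\alpha_2=\frac12\log_2\frac43=0.2075\ldots$
2. In Theorem 2 we compare, from both sides, the covariance matrices that determine $f_{n,d}$ and $f_{n,d+1}$.
3. In Theorem 3 we deduce that
$$\Big(1+\frac1{32(d-1)}\Big)^{\frac{n-1}2}\le\frac{f_{n,d+1}(\mathbf t)}{f_{n,d}(\mathbf t)}\le\Big(\frac d{d-1}\Big)^{n-1}.$$
We also show that $\overline\alpha_n=n-1$ and $\frac{n-1}{64}\le\underline\alpha_n<\frac{n-1}2$. In particular, $E(n,d)$ is strictly increasing in $d$.
4. In Theorem 4 we prove that $f_{n,d}$ is strictly decreasing in each $t_i$.

The exact value of $\underline\alpha_n$ for $n\ge3$ is not determined here.

### 1.3 Organisation of the paper

Section 2 expresses the density through a covariance matrix and gives two lemmas. Section 3 treats two strategies and Section 4 treats any number of strategies. Section 5 lists some remaining questions. The proofs of two lemmas are deferred to the appendix.

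## 2 Preliminaries: replicator dynamics and random polynomials

### 2.1 Replicator dynamics

Put $m=d-1$. The co-players of a focal individual are described by a vector $k\in\mathbb Z_{\ge0}^n$ with $|k|=k_1+\dots+k_n=m$. Let $\beta^i_k$ be the payoff of strategy $i$ against $k$ minus that of strategy $n$. Internal equilibria correspond to the positive solutions of
$$\sum_{|k|=m}\beta_k^i\binom mk\prod_{j<n}t_j^{k_j}=0,\qquad i=1,\dots,n-1,$$
where $\binom mk$ is the multinomial coefficient.

The Gaussian vectors $(\beta_k^i)_{i<n}$ are independent for different $k$ and have a common nonsingular covariance matrix. Multiplying the system by a constant invertible matrix does not change its solutions. We may therefore take all the $\beta_k^i$ to be independent standard normal variables, which is the setting of [4].

### 2.2 Random polynomial theory

For a vector $\nu$ of $n$ positive integers and $z\in(0,\infty)^n$, define
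$$Z_m^\nu(z)=\sum_{|k|=m}\prod_{i=1}^n\frac{z_i^{k_i}}{k_i!\,(\nu_i)_{k_i}},\qquad (\nu_i)_l=\nu_i(\nu_i+1)\cdots(\nu_i+l-1).$$
The game corresponds to $\nu=\mathbf1=(1,\dots,1)$. The other values of $\nu$ are needed for an induction. For $n=2$ they belong to the Jacobi family of [2].

We use the coordinates $\theta_i=\ln z_i$. We write $\partial_i=\partial/\partial\theta_i$, and $\partial_a=\sum_ia_i\partial_i$ for $a\in\mathbb R^n$. Set
$$\mu^{\nu,m}=\nabla_\theta\ln Z_m^\nu,\qquad C_m^\nu=\nabla_\theta^2\ln Z_m^\nu,\qquad q_m^\nu=Z_{m-1}^\nu/Z_m^\nu .$$
We omit $\nu$ when it is fixed, and abbreviate $\mu=\mu^{\nu,m}$ and $\mu^-=\mu^{\nu,m-1}$.

Let $K$ be the random vector whose probabilities are proportional to the terms of $Z_m$. It has mean $\mu$ and covariance $C_m$. Thus $\sum_i\mu_i=m$ and $\partial_a\mu=C_ma$. For $m\ge1$ the kernel of $C_m$ is $\mathbb R\mathbf1$.

Let $C_m^\circ$ be the leading $(n-1)\times(n-1)$ block of $C_m^{\mathbf1}$. The density formula of [7, Theorem 7.1] and [4, Lemma 1] reads
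$$f_{n,m+1}(\mathbf t)=\frac{\Gamma(n/2)}{\pi^{n/2}}\,\frac{\sqrt{\det C_m^\circ}}{t_1\cdots t_{n-1}},\qquad z=(t_1^2,\dots,t_{n-1}^2,1).\tag{1}$$
Keep $z_n=1$ and let the other $z_j$ tend to $0$. The linear terms in the Taylor expansion of $\ln Z_m^\nu$ give
$$\frac{(C_m^\nu)_{jl}}{\sqrt{z_jz_l}}\longrightarrow\frac{m(m+\nu_n-1)}{\nu_j}\,1_{\{j=l\}},\qquad j,l<n.\tag{2}$$

The first lemma comes from the classical contiguous relations for Bessel series. We write $\mathbf e_i$ for the $i$th unit vector.

**Lemma 1.** *Let $m\ge1$, $y_i=\mu_i^{\nu+\mathbf e_i,\,m-1}$ and $s_i=\nu_i+y_i$. Then*
$$s_i=\nu_i-1+\mu_i+\partial_i\ln\mu_i,\qquad \mu_is_i=z_iq_m,\qquad\mu_i^-=y_i+\partial_i\ln s_i.\tag{3}$$

*Proof.* Let $\widetilde Z=Z_{m-1}^{\nu+\mathbf e_i}$. Comparing coefficients gives $\nu_i\partial_iZ_m=z_i\widetilde Z$ and $\nu_iZ_{m-1}=(\nu_i+\partial_i)\widetilde Z$. Equivalently,
$$\nu_i\mu_iZ_m=z_i\widetilde Z,\qquad\nu_iZ_{m-1}=s_i\widetilde Z.$$
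Dividing these equations gives the second identity. Applying $\partial_i\ln$ to them gives the first and the third. ∎

**Lemma 2.** *Let $m\ge2$. Then*
$$\frac{q_m}{q_{m-1}}\le\frac{m^2}{(m-1)^2},\tag{4}$$
*and*
$$a^TC_ma\ge\frac m{2m-1}\sum_i\mu_ia_i^2\qquad\text{whenever }a\cdot\mu=0.\tag{5}$$
*In particular, $(C_m)_{ii}\ge\mu_i(m-\mu_i)/(2m-1)$.*

*Proof.* See Appendix 6.1. ∎

## 3 Multi-player two-strategy games

**Theorem 1 (The optimal exponent for two strategies).** *For all $d\ge2$ and $t>0$,*
$$f_{2,d+1}(t)\ge\sqrt{\frac{2d}{2d-1}}\;f_{2,d}(t),\tag{6}$$
*with equality at $d=2$, $t=1$. Consequently $\underline\alpha_2=\frac12\log_2\frac43$.*

*Proof.* Take $\nu=(1,1)$ and $(z_1,z_2)=(z,1)$, and let $v_m=(C_m)_{11}$. By (1), inequality (6) is equivalent to
$$v_m-v_{m-1}\ge\frac{v_m}{2m},\qquad m\ge2.\tag{7}$$

*Step 1: the cases $m=2,3$.* With $c=z+1/z\ge2$, direct computation gives
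$$v_1=\frac1{c+2},\qquad v_2=\frac{4(c+1)}{(c+4)^2},\qquad v_3=\frac{9(c^2+4c+8)}{(c+2)(c+8)^2}.$$
The ratio $v_2/v_1$ increases with $c$ and equals $4/3$ at $c=2$. The inequality $5v_3\ge6v_2$ reduces to
$$7c^4+28c^3-72c^2+128c+896\ge0,$$
which holds because $7c^2+28c\ge84$.

*Step 2: reduction to a third cumulant.* Let $m\ge4$. By continuity and the symmetry $z\mapsto1/z$, we may assume $z<1$. In this proof a prime denotes $\partial_1$, and we write
$$\mu=\mu_1,\quad v=v_m,\quad r=1-\frac{2\mu}m,\quad P=\mu(m-\mu),\quad Y=(2m-1)v-P.$$
Then $0<r<1$, $m^2r^2=m^2-4P$, $r'=-2v/m$ and $P'=mrv$. Lemma 2 gives $Y\ge0$.

By (3), $\mu^2+v=zq_m$ and $(m-\mu)^2+v=q_m$. Let $\delta=\mu_1-\mu_1^-$, so that $q_m'=-\delta q_m$. Differentiating the two identities gives
$$2\mu v+v'=(1-\delta)(\mu^2+v),\qquad 2(m-\mu)v-v'=\delta\big((m-\mu)^2+v\big).$$
Solving for $\delta$ and $v'$, we find
$$\delta=\frac\mu m+\frac Y{m^2r},\qquad G:=\frac{v'}{rv}=1-\frac{(P+v)Y}{m^2r^2v}.$$
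Since $\delta'=v_m-v_{m-1}$ and $Y'=rv\big((2m-1)G-m\big)$, it follows that
$$\frac{m^2(v_m-v_{m-1})}{v_m}=(2m-1)G+\frac{2mv}{P+v}(1-G)\ge1+2(m-1)G.$$
The last step uses $G\le1$ and $2mv\ge P+v$, both of which follow from $Y\ge0$. Thus (7) holds provided that
$$G\ge g:=\frac{m-2}{4(m-1)}.$$
Note that $\frac16\le g\le\frac14-\frac1{4m}$.

*Step 3: $G$ never reaches $g$.* We have $G\to1$ as $z\to0$. Suppose that $G=g$ somewhere in $(0,1)$, and consider the first such $z$. Regard $v$ as a function of the increasing variable $P$, so that $dv/dP=G/m$. Put
$$\Phi=m^2r^2v(G-g)=(1-g)(m^2-4P)v+P^2-(2m-2)Pv-(2m-1)v^2.$$
At this point $\Phi=0$ and $d\Phi/dP\le0$. Let $\varepsilon=mv/P$, which exceeds $\frac12$ because $Y\ge0$. Using $\Phi=0$ to simplify the derivative, we obtain
$$0\ge\frac1P\frac{d\Phi}{dP}=2-A\varepsilon-\frac g\varepsilon,\qquad A=2+\frac{2-4g}m+\frac{g(2m-1)}{m^2}\le2+\frac5{3m}.$$
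The function $A\varepsilon+g/\varepsilon$ is convex in $\varepsilon$. At $\frac12$ it is at most $1+\frac5{24}+\frac12<2$. At $\frac57$ it is at most
$$\frac{10}7+\frac7{20}+\frac1m\Big(\frac{25}{21}-\frac7{20}\Big)<2.$$
Therefore $\varepsilon>\frac57$.

The polynomial $\sum_k\binom mk^2z^k$ has only negative real zeros [4, Proposition 1]. Hence $K_1$ is distributed as a sum of independent Bernoulli variables, with parameters $p_j$ say. By the Cauchy–Schwarz inequality,
$$v'+v=2\sum_jp_j(1-p_j)^2\ge\frac{2v^2}\mu.$$
At our point this says $1+gr\ge\varepsilon(1+r)$, and so $r<2/(5-7g)$. Dividing the equation $\Phi=0$ by $Pv$ now gives
$$\frac{16}{7(3-7g)}>\frac{4(1-g)r^2}{1-r^2}=2m-2+\frac{(2m-1)\varepsilon}m-\frac m\varepsilon>\frac{3m}5-\frac34.$$
For $m=4$ the outer terms are $\frac{96}{77}$ and $\frac{33}{20}$. For $m\ge5$ the left one is below $\frac{64}{35}$ and the right one is at least $\frac94$. Both cases are impossible, so (7) is proved.

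*Step 4: the exponent.* Let $b=\log_2\frac43$. The concave function $(1-x)^b$ agrees with $1-x/2$ at $x=0$ and $x=\frac12$, and so dominates it in between. Taking $x=1/d$ gives $\frac{2d}{2d-1}\ge(\frac d{d-1})^b$. Hence $\underline\alpha_2\ge b/2$. The equality at $d=2$, $t=1$ excludes every larger exponent. ∎

**Remark 1.** The result depends on the particular coefficients of the game. Consider the Gaussian polynomials $\sum_k\beta_k\binom{d-1}k^\gamma t^k$ of [2], for which the game is the case $\gamma=1$. At $t=1$, the square of $\pi$ times the density of zeros is $\frac14$ for $d=2$ and $2/(2+4^\gamma)$ for $d=3$. Thus monotonicity in $d$ fails when $\gamma>\log_46=1.29\ldots$, although the coefficients are still log-concave.

## 4 General cases

### 4.1 Comparison of the covariance matrices

We write $A\succeq B$ when $A-B$ is positive semidefinite.

**Theorem 2 (Growth of the covariance).** *For all $n\ge2$, all vectors $\nu$ of positive integers, all $m\ge2$ and all $z\in(0,\infty)^n$,*
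$$C_m^\nu\succeq\Big(1+\frac1{32(m-1)}\Big)C_{m-1}^\nu.\tag{8}$$
*For $\nu=\mathbf1$ we also have*
$$C_m^{\mathbf1}\preceq\frac{m^2}{(m-1)^2}\,C_{m-1}^{\mathbf1}.\tag{9}$$

The vector $K$ consists of independent log-concave variables conditioned to have sum $m$. Efron's monotonicity principle [8] concerns the stochastic growth of such vectors with $m$, but it does not compare their variances.

We prove (8) by induction on $m$. Lemma 3 shows that growth of the covariance makes the means log-concave. Lemma 4 turns this log-concavity into an estimate for the next value of $m$. Both lemmas use the elementary inequality
$$\frac{(A_1+A_2)^2}{c_1+c_2}\le\frac{A_1^2}{c_1}+\frac{A_2^2}{c_2},\qquad c_1,c_2>0.\tag{10}$$
The proof of Lemma 3 follows the null-eigenvector idea in Hamilton's maximum principle [9], here for an ordinary differential inequality.

**Lemma 3.** *Let $m\ge1$, and suppose that $C_m^\nu\succeq C_{m-1}^\nu$ for all $z$. Then each $\ln\mu_i$ is a concave function of $\theta\in\mathbb R^n$, and $0<\partial_i\ln\mu_i<1$.*

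*Proof.* Put $L=\ln\mu_i$, $\ell=\theta_i+\ln q_m$ and $s=s_i$. The hypothesis says that $\ell$ is concave. We have $\partial_iL=(C_m)_{ii}/\mu_i>0$, so (3) gives
$$s=e^{\ell-L}=\nu_i-1+e^L+\partial_iL>\mu_i.$$
Applying $\partial_a$ once and twice yields
$$s\,\partial_a(\ell-L)=\mu_i\partial_aL+\partial_i\partial_aL,$$
$$\partial_i\partial_a^2L+(\mu_i+s)\partial_a^2L=s\,\partial_a^2\ell+\frac{(\mu_i\partial_aL+\partial_i\partial_aL)^2}s-\mu_i(\partial_aL)^2.$$
By (10), the right side of the second equation is at most $(\partial_i\partial_aL)^2/(s-\mu_i)$. The Hessian $H=\nabla_\theta^2L$ therefore satisfies
$$\partial_iH+(\mu_i+s)H\preceq\frac{H\mathbf e_i\mathbf e_i^TH}{s-\mu_i}.\tag{11}$$

Fix the coordinates other than $x=\theta_i$. The function $\mu_i/z_i$ is rational in $z$, and is smooth and positive at $z_i=0$. Hence, as $x\to-\infty$, the matrix $H$ stays bounded, $H\mathbf e_i=O(e^x)$, $\partial_iL\to1$ and $s-\mu_i\to\nu_i$.

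Suppose that $a_0^TH(x_0)a_0>0$. For $x\le x_0$, solve the linear equation
$$\frac{da}{dx}=-\frac{\mathbf e_i^THa}{2(s-\mu_i)}\,\mathbf e_i,\qquad a(x_0)=a_0.$$
Its coefficients are integrable on $(-\infty,x_0]$. Thus $a$ is bounded there, and so is $h=a^THa$. On the other hand, (11) gives $dh/dx\le-(\mu_i+s)h$. Since $s\ge1$, this forces $h(x)\ge h(x_0)e^{x_0-x}$ for $x\le x_0$, a contradiction. So $L$ is concave.

Finally, $\partial_iL$ is analytic and nonincreasing in $x$, with limit $1$ at $-\infty$. It is not constant, because $\mu_i\le m$. Hence it is less than $1$ everywhere. ∎

**Lemma 4.** *Let $m\ge3$, and suppose that $C_{m-1}^{\nu+\mathbf e_i}\succeq C_{m-2}^{\nu+\mathbf e_i}$ for all $z$. Then, for every $a\in\mathbb R^n$,*
$$\mu_i\,\partial_a^2\ln s_i\le\frac{15}{16}\,\frac{(\partial_a\mu_i^-)^2}{\mu_i}.$$

*Proof.* We drop the index $i$ from $\nu_i,\mu_i,\mu_i^-,y_i$ and $s_i$. Put
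$$\Lambda=\ln y,\qquad p=\partial_i\Lambda,\qquad w=p/s.$$
By Lemma 3, $\Lambda$ is concave and $0<w\le p<1$.

We need two further facts. First, $y$ and $yp$ are the mean and variance of a nonnegative integer-valued variable. Hence $yp+y^2\ge y$, that is, $p+y\ge1$. Secondly, let $\widetilde Z$ be as in the proof of Lemma 1. The polynomial $y\widetilde Z=\partial_i\widetilde Z$ has nonnegative coefficients, so its logarithm is convex in $\theta_i$. Hence $-\partial_i^2\Lambda\le\partial_i^2\ln\widetilde Z=yp$.

*Step 1: a pointwise bound.* Let $u=\partial_a\Lambda$ and $\hat u=\partial_i\partial_a\Lambda$. Concavity gives
$$\hat u^2\le(\partial_i^2\Lambda)(\partial_a^2\Lambda)\le-yp\,\partial_a^2\Lambda.$$
Therefore
$$\partial_a^2\ln s=\frac{\nu y}{s^2}u^2+\frac ys\,\partial_a^2\Lambda\le\frac y{s^2}\Big(\nu u^2-\frac{\hat u^2}{yw}\Big).$$
The last identity in (3) gives
$$\mu^-=y(1+w),\qquad\partial_a\mu^-=\frac ys\big((s+\nu w)u+\hat u\big).$$
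Define
$$B=\frac{(s+\nu w)^2}\nu-yw=\nu(1+w)^2+y(2+w)+\frac{y^2}\nu.$$
Apply (10) with $A_1=(s+\nu w)u+\hat u$, $A_2=-\hat u$, $c_1=B$ and $c_2=yw$. Its left side is $\nu u^2$, so
$$\partial_a^2\ln s\le\frac{(\partial_a\mu^-)^2}{yB}.$$
It remains to prove that $\mu^2\le\frac{15}{16}yB$.

*Step 2: two bounds on $\mu$.* The first identity in (3) and Lemma 2 give
$$y\ge\mu-1+\frac{m-\mu}{2m-1}=\frac{2m-2}{2m-1}\Big(\mu-\frac12\Big).$$
Since $m\ge3$, this implies
$$\mu\le\tfrac12+\tfrac54y.\tag{12}$$
Let $y^-$ be defined like $y$, with $m-1$ in place of $m$. By hypothesis $\partial_i(y-y^-)\ge0$. Both functions vanish as $z_i\to0$, so $y^-\le y$. The second identity in (3), together with (4), now gives
$$\mu=\frac{q_m}{q_{m-1}}\,\frac{\nu+y^-}{\nu+y}\,\mu^-\le\tfrac94\,y(1+w).\tag{13}$$

*Step 3: three ranges of $y$.*

- If $y\ge\frac45$, then $B\ge\nu+2y+y^2/\nu\ge4y$. By (12), $\mu\le\frac{15}8y$. Hence $\mu^2\le(\frac{15}{16})^2yB$.
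- If $\frac15\le y\le\frac45$, then (12) gives
$$\mu^2\le\tfrac{45}{16}y+\tfrac{25}{16}\big(y-\tfrac15\big)\big(y-\tfrac45\big)\le\tfrac{45}{16}y.$$
This suffices, because $B=\nu+2(p+y)+(\nu w^2-yw+y^2/\nu)\ge3$.
- If $y\le\frac15$, then $(1+w)^2\le4$ gives
$$\tfrac{27}5y(1+w)^2=5y(1+w)^2+\tfrac25y(1+w)^2\le(1+w)^2+2y\le B.$$
By (13), $\mu^2\le\frac{81}{16}y^2(1+w)^2\le\frac{15}{16}yB$. ∎

The upper bound (9) comes from a property of the elementary symmetric polynomials $e_m$.

**Lemma 5.** *Let $m\ge2$ and $N\ge m+2$. For $x\in(0,\infty)^N$, let $Q_m$ be the Hessian of $\ln e_m(x)$ in the variables $\ln x_j$. Then*
$$Q_{m-1}\succeq\frac{e_me_{m-2}}{e_{m-1}^2}\,Q_m.$$

*Proof.* See Appendix 6.2. ∎

*Proof of Theorem 2.* We prove (8) for all $\nu$ simultaneously.

*The case $m=2$.* Let $(p_i)$ be the probability vector proportional to $(z_i/\nu_i)$. Put $h_i=1/(\nu_i+1)\le\frac12$ and $\eta=\max_ih_ip_i$. Then $K$ is distributed as $\mathbf e_I+\mathbf e_J$, where the ordered pair $(I,J)=(i,j)$ has weight $p_ip_j(1-h_i1_{\{i=j\}})$. The total weight is $1-\sum_ih_ip_i^2\le1-2\eta^2$.

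Shift $a$ by a multiple of $\mathbf1$ so that $a\cdot K$ has mean zero. The weighted sum of $(a_i+a_j)^2$ equals
$$2\sum_ip_ia_i^2+2\Big(\sum_ip_ia_i\Big)^2-4\sum_ih_ip_i^2a_i^2\ \ge\ (2-4\eta)\sum_ip_ia_i^2.$$
It is also at least $\sum_ip_ia_i^2$, because every weight is at least $\frac12p_ip_j$. Since $\sum_ip_ia_i^2\ge a^TC_1a$, we obtain
$$C_2\succeq\frac{\max(1,2-4\eta)}{1-2\eta^2}\,C_1.$$
The factor is at least $\frac65$ if $\eta\le\frac15$, and at least $\frac{25}{23}$ otherwise. Both numbers exceed $\frac{33}{32}$.

*The induction step.* Let $m\ge3$ and assume (8) for $m-1$ and every $\nu$. Then Lemma 4 applies to every $i$. Taking $\partial_a^2\ln$ of the identity $\mu_is_i=z_iq_m$ gives
$$a^T(C_m-C_{m-1})a=-\partial_a^2\ln\mu_i-\partial_a^2\ln s_i.$$
Multiply by $\mu_i$ and sum over $i$. Since $\sum_i\mu_i=m$ and $\sum_i\partial_a^2\mu_i=0$, Lemma 4 yields
$$m\,a^T(C_m-C_{m-1})a\ \ge\ \sum_i\frac{(C_ma)_i^2-\frac{15}{16}(C_{m-1}a)_i^2}{\mu_i}.\tag{14}$$

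Let $\lambda=\lambda(z)$ be the maximum of $a^TC_{m-1}a/a^TC_ma$ over $a\notin\mathbb R\mathbf1$. This is a positive continuous function of $z$. A maximiser satisfies $C_{m-1}a=\lambda C_ma$, and we may shift it so that $a\cdot\mu=0$. Then (14) becomes
$$m(1-\lambda)\,a^TC_ma\ \ge\ \Big(1-\frac{15}{16}\lambda^2\Big)\sum_i\frac{(C_ma)_i^2}{\mu_i}.\tag{15}$$
The sum is positive, so $\lambda$ never equals $1$. By (2), $\lambda<1$ for some $z$. Since $(0,\infty)^n$ is connected, $\lambda<1$ everywhere.

The Cauchy–Schwarz inequality and (5) give
$$\sum_i\frac{(C_ma)_i^2}{\mu_i}\ge\frac{(a^TC_ma)^2}{\sum_i\mu_ia_i^2}\ge\frac m{2m-1}\,a^TC_ma.$$
Substituting in (15), we get
$$(2m-1)(1-\lambda)\ge1-\tfrac{15}{16}\lambda^2\ge1-\tfrac{15}{16}\lambda.$$
This rearranges to $1/\lambda\ge1+\frac1{32(m-1)}$, which is (8).

*The upper bound.* The product formula for the Bessel function $J_0$ [11, Chapter XV] states that $\sum_ku^k/(k!)^2=\prod_{l\ge1}(1+c_lu)$, with all $c_l>0$. Hence $Z_m^{\mathbf1}$ is the coefficientwise limit, as $M\to\infty$, of $e_m$ evaluated at the $nM$ variables $c_lz_i$, $l\le M$. Apply Lemma 5 in directions that depend only on $i$, and let $M\to\infty$. This gives $C_{m-1}\succeq(q_{m-1}/q_m)C_m$, and (4) gives (9). ∎

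### 4.2 Monotonicity of the densities

**Theorem 3 (Dependence on the number of players).** *For all $n,d\ge2$ and $\mathbf t\in(0,\infty)^{n-1}$,*
$$\Big(1+\frac1{32(d-1)}\Big)^{\frac{n-1}2}\le\frac{f_{n,d+1}(\mathbf t)}{f_{n,d}(\mathbf t)}\le\Big(\frac d{d-1}\Big)^{n-1}.\tag{16}$$
*Moreover,*
$$\overline\alpha_n=n-1,\qquad\frac{n-1}{64}\le\underline\alpha_n\le\frac{n-1}2\log_2\frac{4(n-1)}{2n-1}<\frac{n-1}2.\tag{17}$$

*Proof.* Take $m=d$ and $\nu=\mathbf1$ in Theorem 2. Restricting to the leading blocks and taking determinants in (1) gives (16).

By (1) and (2), the ratio in (16) tends to $(d/(d-1))^{n-1}$ as $\mathbf t\to0$. Hence $\overline\alpha_n=n-1$. The lower bound on $\underline\alpha_n$ follows from (16) and the inequality $1+x/32\ge(1+x)^{1/32}$.

For the upper bound on $\underline\alpha_n$, take $z=\mathbf1$, the centre of the simplex. If $\sum_ia_i=0$, then
$$a^TC_1a=\frac{|a|^2}n,\qquad a^TC_2a=\frac{\sum_{i,j}(2-1_{\{i=j\}})(a_i+a_j)^2}{2n^2-n}=\frac{4(n-1)}{2n-1}\cdot\frac{|a|^2}n.$$
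Thus $f_{n,3}/f_{n,2}=\big(\frac{4(n-1)}{2n-1}\big)^{(n-1)/2}$ at this point, which gives the bound. ∎

**Corollary 1.** *For every $n\ge2$, the expected number of internal equilibria in any fixed Borel subset of the simplex of positive measure is strictly increasing in $d$. In particular, $E(n,d)$ is strictly increasing in $d$. The ratio $E(n,d)/(d-1)^{n-1}$ is nonincreasing in $d$.*

*Proof.* Integrate the two inequalities between the densities given by (16). ∎

For two strategies, the expected number of stable internal equilibria is $E(2,d)/2$ [10, Theorem 3]. It is therefore also strictly increasing in $d$.

**Theorem 4 (Dependence on the frequency ratios).** *For all $n,d\ge2$ and $i<n$, we have $\partial f_{n,d}/\partial t_i<0$ on $(0,\infty)^{n-1}$.*

*Proof.* Let $m=d-1$ and $\nu=\mathbf1$. The hypothesis of Lemma 3 holds by Theorem 2 when $m\ge2$, and because $C_0=0$ when $m=1$. Since $\nabla_\theta^2\mu_i=\partial_iC_m$, concavity of $\ln\mu_i$ says that
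$$\partial_iC_m\preceq\frac{C_m\mathbf e_i\mathbf e_i^TC_m}{\mu_i}.$$
Restrict to the leading block and take the trace against $(C_m^\circ)^{-1}$. This gives
$$\partial_i\ln\det C_m^\circ\le\frac{(C_m)_{ii}}{\mu_i}=\partial_i\ln\mu_i<1.$$
By (1),
$$t_i\frac{\partial}{\partial t_i}\ln f_{n,d}=\partial_i\ln\det C_m^\circ-1<0.\qquad∎$$

## 5 Discussion and outlook

In the symmetric Gaussian model, adding a player raises the expected density of equilibria at every interior population state, for any number of strategies. The power of $d-1$ by which the density can be divided without losing this property is of order $n$, and for two strategies we have found it exactly. It is always smaller than the asymptotic exponent $(n-1)/2$ proposed in [4, Conjecture 2]. The opposite monotonicity, proved in [4] for two strategies, holds for every $n$ with the optimal exponent $n-1$.

Two questions remain. The first is the value of $\underline\alpha_n$ for $n\ge3$; we have not tried to optimise the constant $1/64$ in (17). The second is whether monotonicity in $d$ holds for the correlated payoffs of [6], as the simulations there suggest for the expected number of equilibria. Our proof relies on the identities (3), so that case would need a different argument.

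## 6 Appendix

### 6.1 Proof of Lemma 2

We use the known representation of sums of squared multinomial coefficients as moments of planar random walks; see [1] for the case $\nu=\mathbf1$.

Let $\zeta_1,\dots,\zeta_n$ be independent, where $\zeta_i$ is the first coordinate of a uniform point on the unit sphere of $\mathbb C^{\nu_i}$. Then $\mathbb E|\zeta_i|^{2l}=l!/(\nu_i)_l$, and distinct monomials $\zeta^k$ are orthogonal. Put
$$S=\sum_i\sqrt{z_i}\,\zeta_i,\qquad T=\sum_ia_i\sqrt{z_i}\,\zeta_i.$$
The multinomial theorem gives $W_m:=\mathbb E|S|^{2m}=(m!)^2Z_m$. The Cauchy–Schwarz inequality $W_{m-1}^2\le W_mW_{m-2}$ is exactly (4).

The coefficients of $\zeta^k$ in $TS^{m-1}$ and in $T^2S^{m-2}$ equal the coefficient in $S^m$ multiplied, respectively, by
$$\frac{a\cdot k}m\qquad\text{and}\qquad\frac{(a\cdot k)^2-\sum_ia_i^2k_i}{m(m-1)}.$$
We also have
$$|TS^{m-1}|^2+\operatorname{Re}\big(T^2S^{m-2}\overline S^{\,m}\big)=2|S|^{2m-4}\big(\operatorname{Re}T\overline S\big)^2\ge0.$$
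Taking expectations and dividing by $W_m$ gives
$$\frac{\mathbb E(a\cdot K)^2}{m^2}+\frac{\mathbb E(a\cdot K)^2-\sum_i\mu_ia_i^2}{m(m-1)}\ge0.$$
When $a\cdot\mu=0$, this is (5). The last assertion of the lemma is the case $a=\mathbf e_i-(\mu_i/m)\mathbf1$. ∎

### 6.2 Proof of Lemma 5

Put $T_m=e_{m-1}^2-e_me_{m-2}$, where $e_k=0$ for $k<0$. A superscript $j$ or $jl$ means that the corresponding variables are set to zero. All the quantities $T$ below are positive by Newton's inequalities. Define
$$\delta_j=x_j\frac{\partial}{\partial x_j}\ln\frac{e_m}{e_{m-1}}=\frac{x_jT_m^j}{e_me_{m-1}},\qquad w_{jl}=-(Q_m)_{jl}=\frac{x_jx_lT_m^{jl}}{e_m^2}\quad(j\ne l).$$
Let $\delta^-$ and $w^-$ be the same quantities with $m-1$ in place of $m$. By homogeneity, $\delta$ and $\delta^-$ are probability vectors, and
$$a^TQ_ma=\sum_{j<l}w_{jl}(a_j-a_l)^2,\qquad a^TQ_{m-1}a=\sum_{j<l}w^-_{jl}(a_j-a_l)^2.$$

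*Step 1: bounds on the entries.* Fix $j\ne l$. Let $\tau(u,v)$ be the value of $T_m$ when $x_j=u$ and $x_l=v$. Let $M$ be the symmetric $3\times3$ matrix $(e^{jl}_{m-r-s})_{0\le r,s\le2}$. Reversing its columns gives the dual Jacobi–Trudi matrix of a Schur polynomial, so $\det M\le0$.

For any symmetric $3\times3$ matrix $A$, the Cauchy–Binet formula gives
$$\det\begin{pmatrix}p^TAr&p^TAs\\q^TAr&q^TAs\end{pmatrix}=(p\times q)^T\operatorname{adj}(A)\,(r\times s),\qquad p,q,r,s\in\mathbb R^3.\tag{18}$$
Put $b(u)=(1,u,0)\times(0,1,u)=(u^2,-u,1)$. Taking $A=M$ in (18) shows that $\tau(u,v)=-b(u)^T\operatorname{adj}(M)\,b(v)$. Next take $A=\operatorname{adj}M$, and use
$$\operatorname{adj}(\operatorname{adj}M)=(\det M)M,\qquad b(u)\times b(u')=(u'-u)(1,u+u',uu').$$
We obtain
$$\tau(u,v)\tau(u',v')-\tau(u,v')\tau(u',v)=(u'-u)(v'-v)\,(\det M)\;e_m\big(u,u',v,v',(x_k)_{k\ne j,l}\big).$$
It follows that $\tau(0,v)/\tau(x_j,v)$ is nondecreasing for $v\ge0$. Comparing $v=0$, $v=x_l$ and $v\to\infty$ gives
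$$\frac{T_m^{jl}}{T_m^l}\le\frac{T_m^j}{T_m}\le\frac{T_{m-1}^{jl}}{T_{m-1}^l}.$$
Since $j$ and $l$ may be interchanged, we conclude that
$$w_{jl}\le\frac{e_{m-1}^2}{T_m}\,\delta_j\delta_l,\qquad w_{jl}^-\ge\frac{e_me_{m-2}}{T_m}\max(\delta_j\delta_l^-,\delta_j^-\delta_l).\tag{19}$$

*Step 2: summation.* Let $V=\sum_{j<l}\delta_j\delta_l(a_j-a_l)^2$, which is the variance of $a$ under $\delta$. By (19), it is enough to prove that
$$\sum_{j<l}\max(\delta_j\delta_l^-,\delta_j^-\delta_l)(a_j-a_l)^2\ge V.\tag{20}$$
Shift $a$ so that $\sum_j\delta_ja_j=0$. For a set $J$ of indices, the pairs lying entirely outside $J$ contribute at most
$$\delta(J^c)\sum_{j\notin J}\delta_ja_j^2\le\delta(J^c)\,V$$
to $V$. So the pairs meeting $J$ contribute at least $\delta(J)V$.

Apply this to $J_u=\{j:\delta_j^->u\delta_j\}$ and integrate over $u>0$. The integrated contribution of the pairs meeting $J_u$ is the left side of (20). Since $\int_0^\infty\delta(J_u)\,du=\sum_j\delta_j^-=1$, inequality (20) follows. ∎
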